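# A PENALTY THRESHOLD FOR THE UNCORRECTED PROXIMAL ALTERNATING DIRECTION METHOD WITH GAUSSIAN COUPLING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The proximal alternating direction method (PADM) of Liu, Xu, Sun and Han follows each Gauss–Seidel sweep by a matrix correction. We ask whether this correction is needed on random data. We study equality-constrained least squares with independent Gaussian design and constraint matrices, a fixed number $N\ge3$ of blocks, positive scalar proximal terms, and dimensions that grow in fixed proportions. Suppose the design matrix has fewer rows than columns. For every sufficiently small fixed penalty $\beta$, the uncorrected method then diverges with probability tending to one. Its growth factor is $1+\Theta(\sqrt\beta)$, and no rule of nonnegative scalar stepsizes can replace the correction. When the ratio $\mu$ of constraints to variables is small, we find the transition to leading order: divergence holds for $\beta\le(1-\varepsilon)\kappa\mu$ and convergence for $(1+\varepsilon)\kappa\mu\le\beta\le1$, with an explicit constant $\kappa>0$.

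*Key words and phrases.* Proximal alternating direction method, correction step, multi-block, coupled quadratic function, random matrix.

## 1. Introduction

Multi-block convex programs with a coupled quadratic term have the form

$$\min_x\ \sum_{i=1}^N\theta_i(x_i)+\tfrac12x^THx+g^Tx\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=b,\tag{1}$$

where $H$ is positive semidefinite. The PADM of Liu, Xu, Sun and Han [14] computes a predictor by one sweep of the proximal alternating direction method of multipliers (ADMM). It then corrects the predictor with a matrix built from $H$, the $A_i$ and the proximal terms. With sufficiently large proximal terms, it converges for every penalty $\beta>0$.

Much is known about the sweep without correction. For $N=2$ it converges [5]. For $N\ge3$ it can diverge even when $H=0$ [4]. Further examples show this for an identity third block [18] and, numerically, for large proximal terms [19]. Convergence is restored by strong convexity together with a small penalty [2, 9, 10], or by an error bound together with a small dual stepsize [12].

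These results concern the worst case. For linear systems, Sun, Luo and Ye [17] report simulations in which the cyclic method diverges for many distributions but behaves well on Gaussian data. Three of the four experiments in [14] use Gaussian data. The last of them has the coupling $H=B^TB$ with a $120\times1200$ Gaussian matrix $B$. This suggests a question: *with such a coupling, is the correction step needed on a typical instance, and for which penalties?*

We answer it for the quadratic part of that experiment,

$$\min_x\ \tfrac12\|Bx-f\|^2\quad\text{s.t.}\quad Ax=b.\tag{2}$$

Here $B\in\mathbb R^{\nu d\times d}$ and $A\in\mathbb R^{\mu d\times d}$ are independent Gaussian matrices, there are $N\ge3$ blocks with positive scalar proximal terms, and $d\to\infty$ with all other parameters fixed. Each of the following holds with probability tending to one.

* If $\nu<1$ and $\beta$ is small enough, the uncorrected method diverges exponentially, and no nonnegative scalar correction makes it converge. This holds for every choice of block proportions, of $\mu>0$ and of the proximal parameters. If $\nu>1$, small penalties give convergence (Theorem 4.3).
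* If $\nu<1$ and $\mu$ is small, then within $0<\beta\le1$ the change from divergence to convergence occurs at $\beta=(1+o(1))\kappa\mu$ as $\mu\to0$. The constant $\kappa$ is given by (13) (Theorem 5.3).

Thus the small penalty that secures convergence under strong convexity causes divergence when the Gaussian coupling is singular. We are not aware of an earlier result of this kind for coupled problems.

Both theorems come from a description of the limiting spectral radius by $N$ scalar equations (Theorem 3.3). Its proof uses the two-sided spectral bound of Bandeira, Cipolloni, Schröder and van Handel [1] and a Fock space factorization in the spirit of Lehner [13]. Miyagawa [15] gives related spectral criteria. Convergence of eigenvalue distributions and spectra for polynomials in random matrices is studied in [6, 7, 11]. Our iteration matrix is a rational function of real rectangular matrices, so we prove directly the case that we need.

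Section 2 states the method, and Section 3 locates its eigenvalues. Section 4 treats small penalties, and Section 5 finds the threshold. Examples and conclusions are given in Sections 6 and 7.

We write $\rho(\cdot)$ for the spectral radius, $\sigma_{\min}$ for the least singular value, $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones.

## 2. The method without correction

Let (2) be feasible, so that it has a KKT point $\omega^*=(x^*,\lambda^*)$. Split $x$ into blocks $x_i\in\mathbb R^{d_i}$, and split $A$ and $B$ into the corresponding column blocks $A_i$ and $B_i$. Put

$$\mathcal L_\beta(x;\lambda)=\tfrac12\|Bx-f\|^2-\lambda^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$

**Algorithm 1 (PADM without correction).** Fix $\beta>0$ and $q_1,\dots,q_N>0$. Given $\omega_k=(x^k,\lambda^k)$, compute $\tilde\omega_k=(\tilde x^k,\tilde\lambda^k)$ by

$$\tilde x_i^k=\arg\min_{x_i}\Big\{\mathcal L_\beta(\tilde x^k_1,\dots,\tilde x^k_{i-1},x_i,x^k_{i+1},\dots,x^k_N;\lambda^k)+\tfrac{q_i}2\|x_i-x_i^k\|^2\Big\},\quad i=1,\dots,N,$$

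$$\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-b).$$

Set $\omega_{k+1}=\tilde\omega_k$.

Let $Q=\operatorname{diag}(q_iI_{d_i})$, $H=B^TB$ and $K=H+\beta A^TA$. Let $K_L$ be the block lower triangular part of $K$, including the diagonal blocks. Then $\tilde\omega_k-\omega^*=T(\omega_k-\omega^*)$, where

$$T=I-\mathcal M^{-1}\mathcal F,\qquad \mathcal M=\begin{pmatrix}Q+K_L&0\\A&\beta^{-1}I\end{pmatrix},\qquad \mathcal F=\begin{pmatrix}K&-A^T\\A&0\end{pmatrix}.$$

**Remark 2.1.** If $1$ is an eigenvalue of $T$, it is semisimple. Indeed, $\ker\mathcal F=\ker\mathcal F^T=\ker K\times\ker A^T$. If $\omega\in\ker\mathcal F$ and $\mathcal M\omega\in\operatorname{ran}\mathcal F$, then

$$0=\omega^T\mathcal M\omega\ge x^TQx+\|\lambda\|^2/\beta,$$

so $\omega=0$. Hence, if all other eigenvalues satisfy $|z|<1$, Algorithm 1 converges linearly to a KKT point from every starting point. In this case we say that it *converges*.

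**Remark 2.2.** If $\rho(T)>1$, the iterates grow exponentially from almost every starting point, and we say that Algorithm 1 *diverges*. If $T$ has an eigenvalue with $\operatorname{Re}z>1$, then even the scalar correction

$$\omega_{k+1}=\omega_k-\alpha_k(\omega_k-\tilde\omega_k),\qquad\alpha_k\ge0,$$

fails from almost every starting point, however the $\alpha_k$ are chosen. To see this, pair $\omega_k-\omega^*$ with a left eigenvector for $z$. The result does not depend on the KKT point $\omega^*$, and each step multiplies it by $1+\alpha_k(z-1)$, which has modulus at least one.

We use the variable $u=1-1/z$. It maps $\{|z|\ge1\}\cup\{\infty\}$ onto the disc $\mathbb D=\{u:|1-u|\le1\}$.

Let $Z(t)$ be the $N\times N$ matrix with ones on the subdiagonal, $t$ in position $(1,N)$, and zeros elsewhere. Direct multiplication gives

$$\big(\operatorname{diag}(e)-Z(t)\big)^{-1}_{ij}=\frac1{\prod_ke_k-t}\times\begin{cases}\prod_{k<j\text{ or }k>i}e_k,&j\le i,\\ t\prod_{i<k<j}e_k,&j>i.\end{cases}\tag{3}$$

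Put $E=I-Z(1-u)$ and $F=\beta^{-1}(I-Z(1-u^2))$. With $\mathbf B=\operatorname{diag}(B_1,\dots,B_N)$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_N)$, define

$$L(u)=\begin{pmatrix}Q&\mathbf B^T&\mathbf A^T\\-\mathbf B&E\otimes I&0\\-\mathbf A&0&F\otimes I\end{pmatrix}.$$

**Lemma 2.1.** *For $u\ne0$, the Schur complement of the last two diagonal blocks of $L(u)$ is*

$$Y(u)=Q+K_L+(u^{-1}-1)H+\beta(u^{-2}-1)A^TA.$$

*A number $z\ne0,1$ is an eigenvalue of $T$ if and only if $Y(u)$, or equivalently $L(u)$, is singular.*

*Proof.* By (3), $(E^{-1})_{ij}=1_{j\le i}+u^{-1}-1$ and $(F^{-1})_{ij}=\beta(1_{j\le i}+u^{-2}-1)$. This gives the first claim. The second row of $\mathcal F\omega=(1-z)\mathcal M\omega$ says $\lambda=-\beta Ax/u$. Substituting this into the first row and dividing by $z-1$ gives $Y(u)x=0$. ∎

## 3. Spectrum of the prediction step

**Assumption 3.1.**

1. $N\ge3$ and $q_1,\dots,q_N>0$ are fixed.
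2. $d_i=\delta_id$, the matrix $B$ has $\nu d$ rows, and $A$ has $\mu d$ rows. Here $\delta_i,\nu,\mu$ are fixed positive rationals with $\sum\delta_i=1$, and $d\to\infty$ through values making these dimensions integers.
3. The entries of $A$ and $B$ are independent $\mathcal N(0,1/d)$ variables.

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, with $\beta$ also fixed. Entries of unit variance, as in [14], correspond to the same $\beta$ and to proximal matrices $dq_iI$. We use the standard fact [8] that the extreme nonzero singular values of $B$ converge in probability to $1+\sqrt\nu$ and $|1-\sqrt\nu|$, and similarly for $A$.

Consider the following equations for $h\in\mathbb C^N$:

$$\frac{\delta_i}{h_i}=q_i+\nu\Psi_{ii}+\mu\Phi_{ii},\qquad\Psi=(E+\operatorname{diag}h)^{-1},\qquad\Phi=(F+\operatorname{diag}h)^{-1}.\tag{4}$$

To a solution we attach the nonnegative matrix

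$$\Gamma_{ij}=\frac{|h_i|^2}{\delta_i}\big(\nu|\Psi_{ij}|^2+\mu|\Phi_{ij}|^2\big).\tag{5}$$

The solution is *stable* if $\rho(\Gamma)<1$. A point $u$ is *regular* if (4) has a stable solution, and *irregular* otherwise.

If $\rho(\Gamma)\le1$, then $\Gamma_{ii}\le1$. Multiplying (4) by $h_i$ and using the Cauchy–Schwarz inequality then gives

$$q_i|h_i|\le\delta_i+\sqrt{(\nu+\mu)\delta_i}.\tag{6}$$

The point $u=1$ is regular. There (4) becomes

$$\delta_i=q_ih_i+\nu\frac{h_i}{1+h_i}+\mu\frac{\beta h_i}{1+\beta h_i}.$$

For the positive solution of this equation, $\Gamma$ is triangular and its diagonal entries are less than one.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds.*

*(a) The regular points form an open set. On it the stable solution is unique and holomorphic in $u$.*

*(b) For every compact set of regular points there is $c>0$ such that, w.h.p., $\sigma_{\min}(L(u))\ge c$ throughout that set.*

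*(c) If $u$ is irregular, then $\sigma_{\min}(L(u))\le d^{-1/5}$ w.h.p.*

*The same statements hold for $\mu=0$, with $A$ and $\Phi$ deleted.*

*Proof.* Write $L(u)=a_0-\sum_\alpha a_\alpha g_\alpha$, where the $g_\alpha$ are the entries of $\sqrt dA$ and $\sqrt dB$. Let $\ell_\alpha$ and $r_\alpha$ be the left and right creation operators on the full Fock space with vacuum $\Omega$. Put

$$\mathsf L=a_0\otimes1-\sum_\alpha a_\alpha\otimes(\ell_\alpha+\ell_\alpha^*).$$

We use [1, Theorem 2.2]. It states that for a self-adjoint Gaussian $n\times n$ matrix $X$, and the operator $X_{\rm free}$ obtained by this substitution, the Hausdorff distance between the two spectra is at most $C(v\sigma)^{1/2}(\log n)^{3/4}+Cvt$ with probability at least $1-e^{-t^2}$. Here $v^2$ is the norm of the covariance matrix of the entries of $X$, and $\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|$.

For the self-adjoint dilation of $L(u)$ we have $v=O(d^{-1/2})$ and $\sigma=O(1)$. Therefore, w.h.p.,

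$$\big|\sigma_{\min}(L(u))-\|\mathsf L^{-1}\|^{-1}\big|\le d^{-1/5},\tag{7}$$

where $\|\mathsf L^{-1}\|^{-1}=0$ if $\mathsf L$ is not invertible. We show that $\mathsf L$ is invertible exactly at the regular points.

Let $\mathcal D$ be the algebra of matrices $\bigoplus_iy_iI_{d_i}\oplus(X\otimes I)\oplus(X'\otimes I)$, with scalars $y_i$ and $N\times N$ matrices $X,X'$. Denote such a matrix by $(y,X,X')$. For $G=((h_i/\delta_i)_i,\Psi,\Phi)\in\mathcal D$, we compute

$$\sum_\alpha a_\alpha Ga_\alpha=-\big((\nu\Psi_{ii}+\mu\Phi_{ii})_i,\ \operatorname{diag}h,\ \operatorname{diag}h\big).$$

So (4) is the equation

$$a_0=G^{-1}+\sum_\alpha a_\alpha Ga_\alpha.\tag{8}$$

The positive map $\mathcal K(W)=\sum a_\alpha^*G^*WGa_\alpha$ preserves $\mathcal D$. It sends $(y,X,X')$ to

$$\big((\nu(\Psi^*X\Psi)_{ii}+\mu(\Phi^*X'\Phi)_{ii})_i,\ \Lambda,\ \Lambda\big),\qquad\Lambda=\operatorname{diag}(|h_i|^2y_i/\delta_i).$$

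This action does not depend on $d$, and its square acts on $y$ as $\Gamma^T$. Its spectral radius is thus $\rho(\Gamma)^{1/2}$. The same computation gives the same radius for $\mathcal K'(W)=\sum a_\alpha GWG^*a_\alpha^*$ on $\mathcal D$.

*Suppose that $h$ is stable.* By (8) and $\ell_\alpha^*\ell_{\alpha'}=1_{\alpha=\alpha'}$,

$$\mathsf L=\Big(1-\sum a_\alpha G\otimes\ell_\alpha^*\Big)(G^{-1}\otimes1)\Big(1-\sum Ga_\alpha\otimes\ell_\alpha\Big).$$

The $k$th powers of the two sums have norms $\|\mathcal K'^k(I)\|^{1/2}$ and $\|\mathcal K^k(I)\|^{1/2}$. Both decay geometrically. Hence $\mathsf L$ is invertible, with a bound independent of $d$. The factorization also shows that $G$ is the compression of $\mathsf L^{-1}$ to the vacuum.

*Conversely, suppose that $R=\mathsf L^{-1}$ exists,* and let $G$ be its compression to the vacuum. Orthogonal transformations of the rows of $B$, of the rows of $A$, or of the columns in one block are implemented by Fock space unitaries that fix $\Omega$. So $G$ commutes with these transformations, and Schur's lemma gives $G\in\mathcal D$.

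Let $P_\Omega$ be the projection onto $\Omega$. From $[r_\alpha^*,\mathsf L]=-a_\alpha\otimes P_\Omega$ we obtain

$$r_\alpha^*R(\xi\otimes\Omega)=R(a_\alpha G\xi\otimes\Omega).$$

The coefficient of the word $\alpha_1\cdots\alpha_k$ in $R(\xi\otimes\Omega)$ is therefore $Ga_{\alpha_1}G\cdots a_{\alpha_k}G\xi$. The vacuum coefficient of $\mathsf LR(\xi\otimes\Omega)$ now gives $(a_0-\sum a_\alpha Ga_\alpha)G=I$, which is (8). The coefficients are square summable and $G$ is invertible, so $\mathcal K^k(I)\to0$. Since $\mathcal K$ is positive, $\rho(\Gamma)<1$.

This proves (a). Parts (b) and (c) follow from (7). For (b) we use a finite cover, noting that $L(u)-L(u')$ is deterministic and locally Lipschitz, uniformly in $d$. ∎

A small singular value need not indicate a nearby eigenvalue. The next estimate allows us to make that step.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Uniformly for $u$ in a compact subset of $\mathbb C\setminus\{0\}$,*

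$$\mathbb E\log^+\|L(u)^{-1}\|=O(\log d).$$

*Proof.* Call a nonnegative random variable *tame* if it exceeds $t$ with probability at most $d^Ct^{-c}$ for all $t\ge1$, where $C,c>0$ do not depend on $d$ or $u$. Sums and products of a fixed number of tame variables are tame. So is the maximum of polynomially many variables with common constants. The norms of $A$ and $B$ are tame, so it suffices to prove that $\|Y(u)^{-1}\|$ is tame.

Every principal submatrix of $Y(u)$ is almost surely invertible, since its determinant is a polynomial that is nonzero at $A=0$, $B=0$. Let $Y_k$ consist of the first $k$ block rows and block columns. By the block inversion formula and induction on $k\le N$, it suffices to show that the entries of the last diagonal block of $Y_k^{-1}$ are tame.

Fix two indices in block $k$. Let $\xi,\eta$ be the corresponding columns of $\binom BA$, and condition on all other columns. The corresponding $2\times2$ submatrix of $Y_k^{-1}$ is $S^{-1}$, where

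$$S=qI+(\xi\ \ \eta)^T(X+X')(\xi\ \ \eta),\qquad q=q_k,$$

for a fixed complex symmetric $X$ and a fixed complex skew-symmetric $X'$. Thus

$$\det S=(q+\xi^TX\xi)(q+\eta^TX\eta)-(\xi^TX\eta)^2+(\xi^TX'\eta)^2 .$$

Let $M$ be the maximum of $|\det S|$ over real vectors with $\|\xi\|,\|\eta\|\le1$. On this set, taking $\eta=0$ gives $M\ge q^2$ and $|q+\xi^TX\xi|\le M/q$. Polarization gives $|\xi^TX\eta|\le2M/q$. The formula for $\det S$ then gives $|\xi^TX'\eta|\le3M/q$. Hence, for all $\xi$ and $\eta$,

$$\|S\|\le C(M/q)(1+\|\xi\|^2+\|\eta\|^2).$$

Expanding $\det S$ in Hermite polynomials shows that $M\le d^C\|\det S\|_{L^2}$. The Carbery–Wright inequality [3] states that a real polynomial $P$ of degree at most four in independent Gaussian variables satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le Ct^{1/4}$. Applied to the real or imaginary part of $\det S$, it shows that $M/|\det S|$ is tame, with constants independent of the conditioning. So $\|S^{-1}\|=\|S\|/|\det S|$ is tame. ∎

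Let $\Sigma$ be the set of $z\ne0$ for which $1-1/z$ is irregular. It is bounded, because a neighborhood of $u=1$ is regular.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $\beta>0$. Let $u_0\ne0$ be an irregular point on the boundary of an open disc of regular points. Then every neighborhood of $1/(1-u_0)$ contains an eigenvalue of $T$ w.h.p. Moreover,*

$$\max\{1,\rho(T)\}\longrightarrow\sup\big(\{1\}\cup\{|z|:z\in\Sigma\}\big)\quad\text{in probability.}$$

*Proof.* Let $U$ be a small closed disc centered at $u_0$ that avoids $0$ and $1$. Let $O$ be a closed disc of regular points in the interior of $U$. Let $\varpi$ be the harmonic measure of $U\setminus O$ at $u_0$. By hypothesis we can move $O$ arbitrarily close to $u_0$ while keeping its radius fixed. This makes $\varpi(\partial U)$ arbitrarily small.

Let $\mathcal E$ be the event that $L(u)$ is invertible throughout $U$. On $\mathcal E$ the function $\varphi(u)=\log^+\|L(u)^{-1}\|$ is continuous and subharmonic, so $\varphi(u_0)\le\int\varphi\,d\varpi$. By Lemma 3.1, w.h.p. $\varphi(u_0)\ge\frac15\log d$ and $\varphi=O(1)$ on $O$. Hence, on $\mathcal E$ and outside an event of vanishing probability,

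$$\int_{\partial U}\varphi\,d\varpi\ge\tfrac15\log d-O(1).$$

By Lemma 3.2, the left side has expectation at most $C\varpi(\partial U)\log d$, with $C$ independent of $O$. Markov's inequality gives $\limsup\mathbb P(\mathcal E)\le5C\varpi(\partial U)$. So $\mathbb P(\mathcal E)\to0$, and Lemma 2.1 gives the first claim.

The upper bound in the second claim follows from Lemma 3.1(b). If the supremum exceeds one, the lower bound follows by applying the first claim at a point of $\Sigma$ of largest modulus. ∎

## 4. Divergence for small penalties

We use two facts about spectral radii. First, for nonnegative matrices $X$ and $X'$,

$$|R_{ij}|\le(X_{ij}X'_{ij})^{1/2}\ \text{ for all }i,j\quad\Longrightarrow\quad\rho(R)\le(\rho(X)\rho(X'))^{1/2}.\tag{9}$$

Indeed, the Cauchy–Schwarz inequality passes the entrywise bound to all powers. Second, $\operatorname{diag}(\gamma)P$ and $\operatorname{diag}(\gamma)P^T$ have the same spectral radius.

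By (3), the denominators of $\Psi$ and $\Phi$ are

$$D=\prod_i(1+h_i)-1+u,\qquad\Delta=\frac{\prod_i(1+\beta h_i)-1+u^2}\beta.$$

Put $u=\sqrt\beta\,s$. For bounded $h$ and $s$, and $\beta\to0$,

$$\Delta=\mathbf 1^Th+s^2+O(\beta),\qquad\Phi=(\mathbf 1\mathbf 1^T+O(\beta))/\Delta.$$

We therefore define the system (4)–(5) at $\beta=0$ by

$$\Psi=(I-Z(1)+\operatorname{diag}h)^{-1},\qquad\Phi=\mathbf 1\mathbf 1^T/\Delta,\qquad\Delta=\mathbf 1^Th+s^2.\tag{10}$$

**Lemma 4.1.** *Fix $\nu<1$. Consider a sequence of parameters with $\beta\to0$ (the value $0$ is allowed), $s\to s_0\ne0$ and $\mu$ bounded. Let $h\to\hat h$ be corresponding solutions with $\rho(\Gamma)\le1$. Then $\lim D\ne0$. If $\mu>0$ is fixed, then also $\lim\Delta\ne0$, and $\hat h$ solves the system at $\beta=0$, $s=s_0$, with $\rho(\Gamma)\le1$.*

*Proof.* Suppose $D\to0$. Then $\prod(1+\hat h_i)=1$, so $|\Psi_{ii}|\to\infty$ for every $i$ by (3). Since $\Gamma_{ii}\le1$, we get $\hat h=0$. Hence $\Delta\to s_0^2$, the matrix $\Phi$ is bounded, and $\Psi=(\mathbf 1\mathbf 1^T+o(1))/D$. Equation (4) now gives $\nu h_i/D\to\delta_i$, so $\Gamma_{ij}\to\delta_i/\nu$. The limit matrix has spectral radius $1/\nu>1$, a contradiction.

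If $\mu>0$ is fixed and $\Delta\to0$, then $|\Phi_{ii}|\to\infty$ for every $i$. Again $\hat h=0$, so $\Delta\to s_0^2\ne0$, a contradiction. The last claim follows by continuity. ∎

The next lemma uses the hypothesis $N\ge3$.

**Lemma 4.2.** *Let $N\ge3$, $\mu>0$, $\beta=0$ and $s^2\in\mathbb R$. Then every nonreal solution $h$ has $\rho(\Gamma)>1$.*

*Proof.* The coefficients of the system are real. By (10),

$$\Psi-\bar\Psi=\Psi\operatorname{diag}(\bar h-h)\bar\Psi,\qquad\Phi_{ii}-\bar\Phi_{ii}=\mathbf 1^T(\bar h-h)/|\Delta|^2.$$

Subtract from (4) its complex conjugate, and put $\gamma_i=|h_i|^2/\delta_i$. We obtain $\operatorname{Im}h=R\operatorname{Im}h$, where

$$R_{ij}=\gamma_i\big(\nu\Psi_{ij}\bar\Psi_{ji}+\mu|\Delta|^{-2}\big).$$

Hence $\rho(R)\ge1$.

Let $P_{ij}=\nu|\Psi_{ij}|^2+\mu|\Delta|^{-2}>0$, so that $\Gamma=\operatorname{diag}(\gamma)P$. The Cauchy–Schwarz inequality gives

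$$|R_{ij}|\le\hat\Gamma_{ij}:=\gamma_i(P_{ij}P_{ji})^{1/2},$$

with equality only if $\Psi_{ij}=\Psi_{ji}$. For $N\ge3$ the cyclic shift $Z(1)$ is not symmetric, so neither is $\Psi$. Thus at least one of these inequalities is strict. Since $\hat\Gamma$ is positive, the Perron–Frobenius theorem and (9) give $1\le\rho(R)<\rho(\hat\Gamma)\le\rho(\Gamma)$. ∎

**Theorem 4.3.** *Suppose that Assumption 3.1 holds and $\nu\ne1$. There are constants $\beta_0,c,C>0$ such that, for each fixed $\beta\in(0,\beta_0)$, the following holds w.h.p.*

*(a) If $\nu<1$, then $T$ has an eigenvalue with $\operatorname{Re}z\ge1+c\sqrt\beta$, and $\rho(T)\le1+C\sqrt\beta$. In particular, Algorithm 1 diverges, and every scalar correction in Remark 2.2 fails.*

*(b) If $\nu>1$, then Algorithm 1 converges.*

*Proof.* Let $\nu<1$ and $U_k=\{s:\operatorname{Re}s>1/k,\ |s|<k\}$. We claim that for some $k$, the set $\sqrt\beta\,U_k$ contains an irregular point for every $\beta<1/k$.

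Suppose not. Then for each $k$ there is $\beta_k<1/k$ for which the stable solution exists on $U_k$. It is holomorphic in $s$ and satisfies (6). By Montel's theorem, a subsequence converges to a bounded holomorphic function $h(s)$ on the right half-plane. By Lemma 4.1, $h(s)$ solves the system at $\beta=0$, with $\rho(\Gamma)\le1$.

By Fatou's theorem, $h$ has a nontangential limit at almost every point of the imaginary axis. By Lemma 4.1 again, these limits are solutions with $\rho(\Gamma)\le1$. Since $s^2$ is real there, Lemma 4.2 shows that they are real. So the bounded harmonic function $\operatorname{Im}h$ vanishes identically, and $h$ is constant. This contradicts (4), because $\Phi_{ii}=1/(\mathbf 1^Th+s^2)$ depends on $s$. The claim is proved.

For small $\beta$, the irregular point just found satisfies

$$\operatorname{Re}z-1=\frac{\operatorname{Re}u-|u|^2}{|1-u|^2}\ge\frac{\sqrt\beta}{2k}.$$

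Choose $z_0\in\Sigma$ with largest real part. The open half-plane to its right corresponds to a disc of regular points. Theorem 3.3 gives the required eigenvalue, with $c=1/(3k)$.

For the remaining claims, let $\beta\le1$, and let $z\ne1$ be any eigenvalue with $|z|\ge1$. Then $v=1/u$ has $\operatorname{Re}v\ge\frac12$. A unit vector $x\in\ker Y(u)$ satisfies

$$\alpha+(v-\tfrac12)\|Bx\|^2+\beta(v^2-\tfrac12)\|Ax\|^2=0,\qquad\alpha=x^*(Q+K_L-\tfrac12K)x.\tag{11}$$

Here $\operatorname{Re}\alpha\ge q_{\min}:=\min q_i$. Also $|\alpha|$ and $\|A\|$ are bounded w.h.p., uniformly in $\beta\le1$. The real part of (11) gives $q_{\min}\le3\beta\|A\|^2|v|^2$. So $|u|=O(\sqrt\beta)$, which completes (a).

If $\nu>1$, then $\|Bx\|$ is bounded below w.h.p. The imaginary part of (11) gives $|\operatorname{Im}v|\le|\alpha|/\|Bx\|^2=O(1)$. The real part then gives

$$q_{\min}\le\beta\|A\|^2\big((\operatorname{Im}v)^2+\tfrac12\big),$$

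which is impossible for small $\beta$. Remark 2.1 proves (b). ∎

Part (b) is in line with the known results under strong convexity. It shows that (a) needs the coupling to be singular.

## 5. The threshold for few constraints

In this section $N\ge3$, the $\delta_i$, the $q_i$ and $\nu<1$ are fixed, and $\mu$ is small. We start from the system without constraints.

**Lemma 5.1.** *For $\mu=0$, every $u\in\mathbb D$ is regular. The stable solution $h^\circ(u)$ is positive for real $u\in\mathbb D$. Moreover,*

$$\Delta^\circ(\beta,u):=\beta^{-1}\Big(\prod_i(1+\beta h_i^\circ(u))-1+u^2\Big)\ne0\qquad(0<\beta\le1,\ u\in\mathbb D).$$

*Proof.* For a vector $(x,y_1,\dots,y_N)$ and $y_0=(1-u)y_N$,

$$\operatorname{Re}\langle(x,y),L(u)(x,y)\rangle=x^*Qx+\tfrac12\sum_{i=1}^N\|y_i-y_{i-1}\|^2+\tfrac12(1-|1-u|^2)\|y_N\|^2 .$$

Suppose $u\in\mathbb D$, the vector has norm one, and its image under $L(u)$ has norm $\epsilon\le1$. Then $x$ and all $y_i-y_{i-1}$ are $O(\sqrt\epsilon)$. The first block row of $L(u)$ gives $B^Ty_N=O(\sqrt\epsilon)$ w.h.p. Since $\nu<1$, also $y_N=O(\sqrt\epsilon)$. Thus $\epsilon$ is bounded below w.h.p., and $u$ is regular by Lemma 3.1(c).

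The random part of $L(u)$ is skew-adjoint, so the same identity shows that $\mathsf L$ has nonnegative real part. Hence so does $\mathsf L^{-1}$, and $\operatorname{Re}h_i^\circ\ge0$. For real $u$, uniqueness shows that $h^\circ$ is real, and it is then positive. In this case $\prod(1+\beta h_i^\circ)>1\ge1-u^2$.

By conjugation it remains to treat $\operatorname{Im}u>0$. Put $c=(1-u)/\prod(1+h_i^\circ)$. By (3), equation (4) reads

$$\frac{\delta_i}{h_i^\circ}-q_ih_i^\circ+\delta_i-q_i=\frac\nu{1-c}.$$

Taking imaginary parts shows that every $\operatorname{Im}h_i^\circ$ has the sign of $-\operatorname{Im}c$. If $c$ were real, then $h^\circ$ and $u$ would be real. So $\operatorname{Im}c$ has constant sign on the connected set $\mathbb D\cap\{\operatorname{Im}u>0\}$. At $u=1+i\epsilon$ with $\epsilon$ small, this sign is negative.

By continuity from that point, the principal arguments satisfy

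$$\sum_i\arg(1+h_i^\circ)=\arg(1-u)-\arg c<\pi.$$

For $0<\beta\le1$ we have $0<\arg(1+\beta h_i^\circ)\le\arg(1+h_i^\circ)$. Hence $\prod(1+\beta h_i^\circ)$ has positive imaginary part, whereas $\operatorname{Im}(1-u^2)<0$. ∎

Let $\Psi^\circ$ and $\Gamma^\circ$ be the matrices belonging to $h^\circ$. Define

$$f_i(h,u)=\delta_i/h_i-q_i-\nu\Psi_{ii},$$

so that (4) reads $f_i=\mu\Phi_{ii}$. The Jacobian of $f$ in $h$ at $h^\circ(u)$ is $-J(u)$, where

$$J(u)=\operatorname{diag}\big(\delta_i/(h_i^\circ)^2\big)-\nu\,\Psi^\circ\circ(\Psi^\circ)^T.$$

It is invertible on $\mathbb D$, by (9) and $\rho(\Gamma^\circ)<1$.

Now evaluate everything at $u=0$, where $\Psi^\circ$ is a positive matrix. Put $J=J(0)$, $\gamma_i=(h_i^\circ)^2/\delta_i$, and

$$\begin{aligned}a&=\mathbf 1^Th^\circ,&a'&=\nu\,\mathbf 1^TJ^{-1}(\Psi^\circ_{i1}\Psi^\circ_{Ni})_{i},\\ V&=\mathbf 1^TJ^{-1}\mathbf 1,&W&=\mathbf 1^T\big(\operatorname{diag}(\gamma)^{-1}-\nu\,\Psi^\circ\circ\Psi^\circ\big)^{-1}\mathbf 1.\end{aligned}\tag{12}$$

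Implicit differentiation shows that $a'$ is the derivative of $\mathbf 1^Th^\circ(u)$ at $0$.

Both inverses in (12) are convergent Neumann series with nonnegative terms, so $a',V,W>0$. Expand these series as sums over paths of indices. If a path contributes $w_1$ to $W$ and its reverse contributes $w_2$, then each contributes $\sqrt{w_1w_2}$ to $V$. Since $\Psi^\circ$ is not symmetric, $w_1\ne w_2$ for some path with one edge. Thus $V<W$, and

$$\kappa:=\frac{(W-V)^2}{a\,(a+a')^2\,W}>0.\tag{13}$$

Let $\mathcal C$ be the closed filled ellipse centered at $0$, with real semiaxis $(W+V)/\sqrt W$ and imaginary semiaxis $(W-V)/\sqrt W$. The map $\xi\mapsto\xi+V/\xi$ sends $\{|\xi|^2>W\}$ onto the exterior of $\mathcal C$, and $\{|\xi|^2=W\}$ onto its boundary. Such ellipses are familiar from the elliptic law [16].

**Lemma 5.2.** *Consider a sequence with $\mu\to0$, $\beta\in(0,1]$ and $u\in\mathbb D$.*

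*(a) If $|\Delta^\circ|/\sqrt\mu\to\infty$, then $u$ is eventually regular.*

*(b) Suppose $\beta\to0$, $u^2/\beta\to-a$ and $\Delta^\circ/\sqrt\mu\to w$. If $w\notin\mathcal C$, then $u$ is eventually regular. If $w$ is interior to $\mathcal C$, then $u$ is eventually irregular.*

*Proof.* (a) On the ball $\|h-h^\circ(u)\|\le\sqrt\mu$ we have $\Delta=\Delta^\circ+O(\sqrt\mu)$. So $\sqrt\mu\,\Phi\to0$ uniformly on this ball. The map $f(\cdot,u)$ has a Lipschitz local inverse at $h^\circ(u)$, uniformly in $u\in\mathbb D$. Applying it to $(\mu\Phi_{ii})_i=o(\sqrt\mu)$ gives a continuous map of the ball into itself. By Brouwer's theorem this map has a fixed point, which solves (4). There $\Gamma-\Gamma^\circ(u)\to0$, and $\max_{\mathbb D}\rho(\Gamma^\circ)<1$.

(b) Write $h=h^\circ(u)+\sqrt\mu\,y$. Uniformly for bounded $y$, we have $\Delta/\sqrt\mu\to\xi:=w+\mathbf 1^Ty$. After division by $\sqrt\mu$, equation (4) tends to

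$$-Jy=\mathbf 1/\xi,\tag{14}$$

locally uniformly on $\{\xi\ne0\}$. The solutions of (14) are $y=-J^{-1}\mathbf 1/\xi$ with $w=\xi+V/\xi$. The matrix $\Gamma$ tends to

$$\Gamma^\circ(0)+|\xi|^{-2}\gamma\mathbf 1^T.\tag{15}$$

The spectral radius of (15) increases strictly with $|\xi|^{-2}$. By the formula for the determinant of a rank-one update, it equals one exactly when $|\xi|^2=W$.

If $w\notin\mathcal C$, choose the root $\xi$ with $|\xi|^2>W$. The corresponding solution of (14) is nondegenerate, since $\xi^2\ne V$. It therefore persists under the perturbation, and it is eventually stable by (15).

Conversely, suppose that stable solutions $h$ exist along a subsequence. By (6) we may assume $h\to\hat h$, and Lemma 4.1 gives $\lim D\ne0$. Since $\Gamma_{ii}<1$, we have $\mu h_i\Phi_{ii}=O(\sqrt\mu)$. So $\hat h$ solves the system with $\mu=0$ and $u=0$, and its matrix (5) has spectral radius at most one.

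Subtracting the equations for $\hat h$ and $h^\circ=h^\circ(0)$ gives

$$h^\circ-\hat h=R(h^\circ-\hat h),\qquad R_{ij}=\nu\hat h_ih_i^\circ\hat\Psi_{ij}\Psi^\circ_{ji}/\delta_i.$$

By (9), $\rho(R)<1$, so $\hat h=h^\circ$.

It follows that $f(h,u)=O(\sqrt\mu)$, and the local inverse shows that $y$ is bounded. The bound $\Gamma_{ii}<1$ also keeps $\Delta/\sqrt\mu$ away from zero. Any limit point of $y$ thus solves (14), and $|\xi|^2\ge W$ by (15). So $w$ is not interior to $\mathcal C$. ∎

**Theorem 5.3.** *Suppose that Assumption 3.1 holds with $\nu<1$, and let $\kappa$ be given by (13). For every $\varepsilon\in(0,1)$ there is $\mu_0>0$, depending only on $\varepsilon$, $\nu$, the $\delta_i$ and the $q_i$, such that the following holds for each fixed $\mu<\mu_0$ and each fixed $\beta$.*

*(a) If $0<\beta\le(1-\varepsilon)\kappa\mu$, then Algorithm 1 diverges w.h.p.*

*(b) If $(1+\varepsilon)\kappa\mu\le\beta\le1$, then Algorithm 1 converges w.h.p.*

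*Proof.* As $\beta\to0$ with $u=O(\sqrt\beta)$,

$$\Delta^\circ=a+a'u+u^2/\beta+O(\beta).\tag{16}$$

By (13), the imaginary semiaxis of $\mathcal C$ equals $\sqrt{a\kappa}\,(a+a')$.

(a) Choose $\eta>0$ with $\sqrt{1-\varepsilon}\,(a+a'+\eta a)<a+a'$, and put

$$u=i\sqrt{a\beta}+\tfrac12(1+\eta)a\beta .$$

For small $\beta$ we have $|u|^2<2\operatorname{Re}u$, so $u$ is interior to $\mathbb D$. By (16),

$$\Delta^\circ=i\sqrt{a\beta}\,(a+a'+\eta a)+O(\beta).$$

Along any sequence with $\mu\to0$ and $\beta\le(1-\varepsilon)\kappa\mu$, the quotient $\Delta^\circ/\sqrt\mu$ is bounded, and all its limit points are interior to $\mathcal C$. By Lemma 5.2(b), $u$ is irregular for all sufficiently small $\mu$ and all such $\beta$. So $\Sigma$ contains a point with $|z|>1$, and Theorem 3.3 applies.

(b) By Lemma 3.1(b), Lemma 2.1 and Remark 2.1, it suffices to show that every point of $\mathbb D$ is regular. Suppose instead that there is a sequence with $\mu\to0$, $(1+\varepsilon)\kappa\mu\le\beta\le1$ and irregular $u\in\mathbb D$. By conjugation we may take $\operatorname{Im}u\ge0$.

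By Lemma 5.2(a), we may pass to a subsequence with $\Delta^\circ/\sqrt\mu\to w$. In particular $\Delta^\circ\to0$. Lemma 5.1 and compactness force $\beta\to0$. The definition of $\Delta^\circ$ then gives $u^2/\beta\to-a$, so $u/\sqrt\beta\to i\sqrt a$.

Since $2\operatorname{Re}u\ge|u|^2$ on $\mathbb D$, equation (16) gives

$$\operatorname{Im}\Delta^\circ=\operatorname{Im}u\Big(a'+\frac{2\operatorname{Re}u}\beta\Big)+O(\beta)\ge\sqrt{a\beta}\,(a+a'-o(1)).$$

Hence $\operatorname{Im}w\ge\sqrt{(1+\varepsilon)a\kappa}\,(a+a')$, and $w\notin\mathcal C$. This contradicts Lemma 5.2(b). ∎

## 6. Examples

The numbers below are evaluations of (13), not simulations.

**Example 1. Equal blocks.** Let $\delta_i=1/N$ and $q_i=q$. By uniqueness and cyclic symmetry, $h_i^\circ(0)=a/N$. With $r=1+a/N$ and $c=r^{-N}$, formulas (3), (4) and (12) give

$$\frac1a=q+\frac\nu{r(1-c)},\qquad a'=\frac{\nu cV}{r(1-c)^2},$$

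$$\frac1V=\frac1{a^2}-\frac{\nu(1+(N-1)c)}{Nr^2(1-c)^2},\qquad\frac1W=\frac1{a^2}-\frac{\nu(1+c)}{N(r^2-1)(1-c)}.$$

For $N=2$ these formulas give $V=W$ and $\kappa=0$, which agrees with the two-block convergence theorem of [5]. For $N=3$, $\nu=1/2$ and $q=1/21$, they give

$$a=3,\qquad a'=\frac{18}{19},\qquad V=\frac{441}{19},\qquad W=\frac{126}5,\qquad\kappa=\frac{21}{6250}.$$

**Example 2. Many blocks and weak proximal terms.** Let $N\to\infty$ and $q\to0$ in the formulas of Example 1. Then $a$ tends to the positive root of $\nu a=1-e^{-a}$. With $c=e^{-a}$, the other limits are

$$a'=\frac c{\nu-c},\qquad V=\frac{\nu a^2}{\nu-c},\qquad W=\frac{2a}\nu .$$

For $\nu=1/2$ the limit of $\kappa$ is about $0.083$. In both examples the threshold is small, so experiments with moderate penalties and few constraints would not be expected to reveal the instability.

## 7. Conclusion

For large constrained least squares problems with Gaussian data, at least three blocks and a singular coupling, the sweep of the PADM diverges on typical instances when the penalty is small. Scalar stepsizes cannot take the place of the matrix correction in [14]. With few constraints and $\beta\le1$, the correction can be dropped above a threshold asymptotic to $\kappa\mu$, and it cannot be dropped below it.

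Our results take $\theta_i=0$ in (1) and let $d\to\infty$ before $\beta$ or $\mu$ becomes small. For other parameter values, Theorem 3.3 still gives the limit of $\max\{1,\rho(T)\}$. We have not determined whether the divergent penalties always form a single interval.
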